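# A Short Proof of Privacy Amplification by Padding and Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under Local Differential Privacy (LDP), a user who holds a set of items can pad it to size at least $\ell$, sample one element, and report that element by Generalized Randomized Response (GRR). Wang, Li, and Jha showed that this satisfies $\epsilon$-LDP even when GRR is run with the larger budget $\ln(\ell(e^\epsilon-1)+1)$. We prove their theorem at full strength, for every finite item domain and for sets of every size, with one displayed formula. The proof has no case analysis and relies on no other result. The ingredients are familiar, and the contribution is to remove the steps around them.**

## I. Introduction

In the local model of differential privacy, data are randomized before they leave the user. When a user holds a set of items, a standard approach is **padding and sampling** [11]: the set is filled with dummy items until it has at least $\ell$ elements, and one random element is passed to a frequency oracle.

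Wang, Li, and Jha [15, Theorem 1] discovered that the sampling step amplifies privacy when the oracle is GRR. To obtain $\epsilon$-LDP, one may run GRR with the budget $\epsilon'$ given by

$$e^{\epsilon'}-1=\ell\,(e^\epsilon-1). \tag{1}$$

This is the main theorem of their paper, and it underlies their protocols for mining frequent items and itemsets. Their proof takes two inputs, computes the probability of an output in four cases, and maximizes the resulting ratio.

The cases can be avoided. GRR gives every symbol weight $1$ and gives its input a bonus of $e^{\epsilon'}-1$, so the total weight is fixed. After padding, no symbol is sampled with probability above $1/\ell$. By (1), the expected bonus of any symbol is then at most $e^\epsilon-1$, and its expected weight lies between $1$ and $e^\epsilon$. This is the entire argument.

The contributions of this note are:

- We give a self-contained proof of the amplification theorem. Real and dummy outputs, and short and long sets, are all handled by the same line.
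- We show that the same formula gives the optimality of $\epsilon'$ for every nonempty item domain. For a uniformly random hash function, it also gives the two results of [15] on local hashing.

The theorem was already elementary, and we claim no new principle. The averaging identity that we use occurs inside one of the four cases in [15]. Trapping all output distributions between a fixed measure and $e^\epsilon$ times that measure is standard in private sampling [7], [10]. Section V says exactly what is saved relative to each of these.

**Roadmap.** Section II gives the background. Section III defines the mechanism and describes the existing proofs. Section IV contains our proof, and Section V compares it with the others. Sections VI and VII give related work and conclusions.

## II. Background

All domains are finite. We write $\mathbf 1[\cdot]$ for an indicator.

### A. Local Differential Privacy

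**Definition 1** (LDP). *Let $\epsilon,\delta\ge0$. A randomized algorithm $\Psi$ is $(\epsilon,\delta)$-LDP if*

$$\Pr[\Psi(v_1)\in T]\le e^\epsilon\Pr[\Psi(v_2)\in T]+\delta$$

*for all inputs $v_1,v_2$ and all sets $T$ of outputs. It is $\epsilon$-LDP if this holds with $\delta=0$.*

For $\delta=0$ it is enough to check single outputs, since the inequalities can be summed over $T$.

### B. Frequency Oracles

Only the user's side of an oracle matters for privacy.

*1) Generalized Randomized Response* [16], [8]: On a domain $D$ with budget $\eta\ge0$, GRR reports its input with probability $e^\eta q$ and each other symbol with probability $q$, where $q=1/(e^\eta+|D|-1)$. Written as one formula, this definition is

$$\Pr[\Psi_{\mathsf{GRR}(\eta)}(x)=t]=q\,\bigl(1+(e^\eta-1)\,\mathbf 1[x=t]\bigr). \tag{2}$$

We use only the fact that $q$ is a positive constant.

*2) Optimized Local Hashing (OLH)* [14]: Let $g=\lceil e^\eta+1\rceil$. On input $x$, OLH draws a hash function $H:D\to\{1,\dots,g\}$ and reports $\langle H,\Psi_{\mathsf{GRR}(\eta)}(H(x))\rangle$, with GRR acting on $\{1,\dots,g\}$. We take $H$ to be uniform over all functions and independent of the input. OLH plays no part in the main theorem.

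## III. Reporting a Set under LDP

### A. Problem Definition

Let $I$ be the item domain and let $\ell\ge1$ be an integer. Let $I'=I\cup\{\perp_1,\dots,\perp_\ell\}$, where the $\perp_i$ are distinct dummy items outside $I$. An input is any subset $\mathbf v\subseteq I$.

**Definition 2** (PS [15]). *If $|\mathbf v|<\ell$, the padded set consists of $\mathbf v$ and $\ell-|\mathbf v|$ distinct dummy items chosen at random. Otherwise it is $\mathbf v$ itself. The output $\mathsf{PS}_\ell(\mathbf v)$ is a uniformly random element of the padded set.*

The problem is to bound the privacy loss of $\Psi_{\mathsf{GRR}(\epsilon')}(\mathsf{PS}_\ell(\cdot))$, where GRR acts on $I'$.

### B. Existing Proofs

**Case analysis.** The proof in [15] fixes inputs $\mathbf v_1,\mathbf v_2$ and an output $t$. For each input it treats $t\in\mathbf v_i$ and $t\notin\mathbf v_i$ separately. One calculation gives an upper bound, using the exact sampling probability $1/\max\{|\mathbf v_1|,\ell\}$. A second gives a lower bound, and a third evaluates their quotient.

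**Private sampling.** The theorem can also be extracted from the *linear sampler* of Park, Asoodeh, and Lee [10]; see also [4, Section 3]. Given a distribution $P$ whose density with respect to a reference distribution $\mu$ lies in $[c_1,c_2]$, this sampler draws from

$$\gamma P+(1-\gamma)\mu,\qquad \gamma=\frac{e^\epsilon-1}{(1-c_1)e^\epsilon+c_2-1}.$$

Its privacy is proved by placing the mixture between $b\mu$ and $e^\epsilon b\mu$ for a suitable constant $b$. To apply it here, one rewrites GRR as a mixture with the uniform distribution on $I'$, verifies the density bounds with $c_1=0$ and $c_2=|I'|/\ell$, and checks that the two mixing weights agree.

## IV. Proposed Proof

### A. Amplification for GRR

**Theorem 1** (Wang, Li, and Jha [15]). *Let $I$ be finite, let $\ell\ge1$ be an integer, let $\epsilon\ge0$, and put $\epsilon'=\ln(\ell(e^\epsilon-1)+1)$. Then $\Psi_{\mathsf{GRR}(\epsilon')}(\mathsf{PS}_\ell(\cdot))$ is $\epsilon$-LDP on the family of all subsets of $I$.*

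*Proof.* Fix $\mathbf v\subseteq I$ and $t\in I'$, and let $X=\mathsf{PS}_\ell(\mathbf v)$. Whichever dummies are added, $X$ is drawn uniformly from at least $\ell$ elements, so $0\le\ell\Pr[X=t]\le1$. Averaging (2) over $X$, with $e^{\epsilon'}-1=\ell(e^\epsilon-1)$, gives

$$\Pr[\Psi_{\mathsf{GRR}(\epsilon')}(X)=t]=q\,\bigl(1+(e^\epsilon-1)\cdot\ell\Pr[X=t]\bigr)\in[\,q,\ e^\epsilon q\,].$$

The interval is the same for every $\mathbf v$, so changing the input changes the probability of $t$ by a factor of at most $e^\epsilon$. □

The rest of this section records consequences of the same averaging step. None of them is needed for Theorem 1.

### B. The Budget Cannot Be Increased

Suppose that $I$ contains an item $x$, and run GRR with a budget $\eta$. The inputs $\{x\}$ and $\emptyset$ give $\Pr[X=x]=1/\ell$ and $\Pr[X=x]=0$. By averaging (2), they produce the report $x$ with probabilities $q(1+(e^\eta-1)/\ell)$ and $q$. The ratio exceeds $e^\epsilon$ whenever $\eta>\epsilon'$.

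### C. No Amplification for OLH

Hashing can send the whole padded set to one symbol, which then collects the entire bonus. This is the observation behind [15, Theorem 2].

**Theorem 2** (cf. [15]). *Suppose that $|I|\ge\ell$ and that the hash function is uniformly random. Then $\Psi_{\mathsf{OLH}(\eta)}(\mathsf{PS}_\ell(\cdot))$ is not $\epsilon$-LDP for any $0\le\epsilon<\eta$.*

*Proof.* Let $h$ send every real item to $1$ and every dummy item to $2$. Then $h(\mathsf{PS}_\ell(I))$ is always $1$, and $h(\mathsf{PS}_\ell(\emptyset))$ is always $2$. By (2), the inputs $I$ and $\emptyset$ produce $\langle h,1\rangle$ with probabilities $e^\eta q\Pr[H=h]$ and $q\Pr[H=h]>0$. □

The Appendix treats the partial amplification that OLH retains when $\delta>0$.

## V. Comparison

Table I lists what each route needs when it is carried out from the definitions.

| | Case analysis [15] | Linear sampler [10] | Section IV-A |
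|---|---|---|---|
| Membership cases | four | none | none |
| Fact used about PS | exact sampling probability | density bounds relative to $\mu$ | $\Pr[X=t]\le1/\ell$ |
| Auxiliary result | none | privacy of the sampler | none |
| Calculations | upper bound, lower bound, quotient | mixture form of GRR, matching of $\gamma$, bounds on the mixture | one average |

TABLE I. Three routes to Theorem 1.

**Difference from the original proof.** In [15], the output probability is written as an affine function of $\Pr[X=t]$ only to obtain the lower bound when $t\in\mathbf v_2$. That expression is valid for every input and output, and it gives both bounds at once.

Dropping the cases also removes a small inaccuracy. The original proof assigns probability $q$ to every output $t\notin\mathbf v$. For $\mathbf v\subseteq I$, this can fail at dummy outputs: the input $\emptyset$ produces $\perp_1$ with probability $e^\epsilon q$. The argument is easily repaired by applying its cases to the padded sets and then averaging over the padding. Our proof never asks whether $t\in\mathbf v$, so the issue does not arise.

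**Difference from the linear sampler.** The two arguments rest on the same two-sided bound, and the saving here is smaller. The mixture form distributes the normalizing constant over $\gamma$, $\mu$, $c_2$, and $b$. Each of these depends on $|I'|$, and the dependence cancels only at the end. Keeping $q$ as a common factor removes all four quantities, together with the reduction from one mechanism to the other. The result of [10] is more general, as it also covers continuous domains and positive lower bounds on the density.

## VI. Related Work

Randomized response is due to Warner [16]. Kairouz, Oh, and Viswanath [8] studied its version for larger alphabets, and Wang et al. [14] compared frequency oracles and introduced OLH. Formula (2) is the unnormalized form of the well-known description of GRR as a mixture of a truthful report and a uniform one. That description is used, for example, in analyses of shuffling [2], [3].

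For set-valued data, padding and sampling was used by Qin et al. [11], and its amplification effect was found in [15]. Gu et al. [5, Theorem 3] extended the effect to key-value data. Padding and sampling has also been combined with input-dependent privacy levels [6]. PrivSet [12] and the Collision mechanism [13] obtain privacy by design, assigning the outputs weights in $[1,e^\epsilon]$ with a fixed total. Our proof reads the mechanism of [15] in the same way, using expected weights.

Relation (1) is familiar from amplification by subsampling in the centralized model [9], [1]. Those results concern datasets that differ in one record, whereas Theorem 1 compares arbitrary sets. In locally private sampling, Husain et al. [7] confine the output distributions to a band around a reference distribution. The linear sampler of Park et al. [10], extended by Ghoukasian et al. [4], is the closest general result that we know.

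## VII. Conclusions

The amplification theorem for padding and sampling follows from two facts: GRR adds a single bonus to otherwise equal weights, and padding lets no symbol receive that bonus with probability above $1/\ell$. One average combines them and gives the theorem for all input sets, with the original budget.

## Appendix

### A. Partial Amplification for OLH under $(\epsilon,\delta)$-LDP

The same average shortens the proof of [15, Theorem 5]. The collision event and its union bound are taken from [15]. We first pass to a random $\ell$-subset, so that the bound also covers inputs with more than $\ell$ items.

**Theorem 3** ([15]). *Let $\epsilon\ge0$, let $\ell,m\ge1$ be integers, and put*

$$\eta=\ln\Bigl(\frac{\ell}{m}(e^\epsilon-1)+1\Bigr),\qquad g=\lceil e^\eta+1\rceil.$$

*With a uniformly random hash function, $\Psi_{\mathsf{OLH}(\eta)}(\mathsf{PS}_\ell(\cdot))$ is $(\epsilon,\delta)$-LDP for every $\delta\ge\binom{\ell}{m+1}g^{-m}$.*

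*Proof.* Generate $\mathsf{PS}_\ell(\mathbf v)$ by choosing a uniform $\ell$-subset $S$ of the padded set and then a uniform element of $S$. Let $N_t$ be the number of elements of $S$ that $H$ sends to $t$. Conditionally on $S$ and $H$, averaging (2) shows that the reported symbol is $t$ with probability

$$q\bigl(1+(e^\eta-1)N_t/\ell\bigr)=q\bigl(1+(e^\epsilon-1)N_t/m\bigr).$$

This is always at least $q$. It is at most $e^\epsilon q$ unless some $m+1$ elements of $S$ share a hash value. Since $H$ is independent of $S$, that event has probability at most $\binom{\ell}{m+1}g^{-m}\le\delta$.

For a set $T$ of reports, put $\nu(T)=q\sum_{\langle h,t\rangle\in T}\Pr[H=h]$. Averaging over $S$ and $H$ gives

$$\nu(T)\le\Pr[\Psi_{\mathsf{OLH}(\eta)}(\mathsf{PS}_\ell(\mathbf v))\in T]\le e^\epsilon\nu(T)+\delta.$$

The quantity $\nu(T)$ does not depend on $\mathbf v$. Applying the upper bound to $\mathbf v_1$ and the lower bound to $\mathbf v_2$ proves the claim. □
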